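\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp energy bounds in $\R^{48}$ for configurations with forbidden distances}
\author{Claude}
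\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $J$ be either of the intervals $(6,8)$ and $(8,10)$. We prove that the extremal even unimodular lattices in $\R^{48}$ minimize the Riesz $s$-energy, for every $s>48$, among all configurations of density one with no squared distance in $J$. Among such configurations with minimal distance at least $\sqrt2$, they are universally optimal: they minimize the energy for every completely monotone function of squared distance. In both cases they are the only periodic minimizers whenever the minimum is finite and nonzero. The linear programming functions come from a nonlocal boundary value problem, and the positivity of their kernels follows from a maximum principle. For $J=(8,10)$ we use one computer-assisted inequality of Gon\c calves and Vedana. All other computations can be checked by hand.
\end{abstract}

\maketitle

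\section{Introduction}

Linear programming bounds for spherical codes~\cite{DGS} and for their energy~\cite{Y} have Euclidean counterparts, due to Cohn and Elkies~\cite{CE} and to Cohn and Kumar~\cite{CK}. Few sharp cases are known. Universal optimality holds for $\mathbb Z$~\cite{CK}. Building on Viazovska's work~\cite{V}, Cohn, Kumar, Miller, Radchenko, and Viazovska~\cite{CKMRV} established it for $E_8$ and the Leech lattice, and a recent preprint~\cite{O} treats the triangular lattice.

Further sharp cases appear once some distances are forbidden. Let $\Lambda\subset\R^{48}$ be an \emph{extremal lattice}, that is, an even unimodular lattice whose nonzero vectors have squared length at least $6$. Four are known, namely $P_{48p}$, $P_{48q}$, $P_{48m}$, and $P_{48n}$~\cite{N}, and every extremal lattice has the theta series
\[
 \Theta=\sum_{n\ge0}N_nQ^n=1+52416000Q^3+39007332000Q^4+6609020221440Q^5+\cdots,\qquad Q=e^{2\pi iz}.
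\]
Gon\c calves and Vedana~\cite{GV} proved that $\Lambda$ is densest among configurations whose squared distances lie in $[6,8]\cup[10,\infty)$. Restricted optimality results for the minimal vectors of $\Lambda$ were obtained by Boyvalenkov and Cherkashin~\cite{BC} for cardinality and by Boyvalenkov and Dragnev~\cite{BD} for energy; see~\cite{BCD} for other codes. Boyvalenkov, Cherkashin, Dragnev, and Grabner~\cite{BCDG} then studied spherical codes with one excluded interval in general. Under positivity hypotheses, they obtain cardinality and energy bounds from the same nodes, with simple interpolation at the two ends of the interval.

In this paper we carry that interpolation scheme to $\R^{48}$ and prove the positivity it needs. A \emph{configuration} is a closed discrete set $\cC\subset\R^{48}$. Let $\cC_r$ be its intersection with the ball $B_r$ of radius $r$ about the origin. We say that $\cC$ has density one if $|\cC_r|/\operatorname{vol}B_r\to1$, and that it is \emph{$J$-avoiding} if $|x-y|^2\notin J$ for all $x,y\in\cC$. Its (lower) energy for a potential $h$ is
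\[
 \cE_h(\cC):=\liminf_{r\to\infty}\frac1{|\cC_r|}\sum_{x,y\in\cC_r,\ x\ne y}h(|x-y|^2).
\]
A function $h$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^kh^{(k)}\ge0$ for all $k\ge0$.

\begin{theorem}\label{thm:main}
Let $J=(6,8)$ or $J=(8,10)$, and let $\cC\subset\R^{48}$ be a $J$-avoiding configuration of density one. Assume one of the following:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item $h(u)=u^{-s/2}$ with $s>48$;
\item $h$ is completely monotone, and $|x-y|^2\ge2$ for all distinct $x,y\in\cC$.
\end{enumerate}
Then
\[
 \cE_h(\cC)\ge\cE_h(\Lambda)=\sum_{n\ge3}N_nh(2n).
\]
If $\cC$ is periodic and $0<\cE_h(\cC)=\cE_h(\Lambda)<\infty$, then $\cC$ is a translate of an extremal lattice.
\end{theorem}

The inequality requires no periodicity, and part (a) requires no separation. We know of no earlier sharp bound for these energies in a Euclidean space of dimension above $24$. Whether $\Lambda$ is optimal when no distances are forbidden remains open.

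The main difficulty is a sign condition in two variables, the distance and the width of a Gaussian. In~\cite{CKMRV} the corresponding inequality for an explicit modular kernel is verified by computer. We do not compute the kernel. We define it by a boundary condition and show that, after multiplication by a polynomial, it obeys a maximum principle. This settles the signs at large distances. At short distances the integral representation diverges. There we show that suitably normalized transforms of positive kernels have positive derivatives of odd order, so that finitely many exact values control them.

The contour integrals and the boundary condition of Section~\ref{sec:kernels} are not new. They are a version of the analytic functionals of Maz\'a\v c and Paulos~\cite{MP}, which Hartman, Maz\'a\v c, and Rastelli~\cite{HMR} related to Viazovska's construction; see also~\cite{FGH}. Our kernels with a pole correspond to the master functionals of Paulos~\cite{P}, who derived an integral equation for them and observed their positivity in the cases he computed.

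Section~\ref{sec:LP} recalls the linear programming bound, and Section~\ref{sec:kernels} introduces the kernels. Their positivity is the subject of Section~\ref{sec:max}. Section~\ref{sec:short} deals with short distances and Section~\ref{sec:gap} with the ends of the forbidden interval. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}.

\section{Linear programming setting}\label{sec:LP}

Radial functions on $\R^{48}$ are written, and differentiated, as functions of $u=|x|^2$. We put $\wh f(y)=\int f(x)e^{-2\pi i\langle x,y\rangle}dx$ and $g_\alpha(u)=e^{-\pi\alpha u}$. The following is the bound of~\cite{CK}, in the generality of~\cite{CdCI}.

\begin{lemma}[LP for energy]\label{lem:LP}
Let $f$ be a real radial Schwartz function with $\wh f\ge0$, and let $\cC$ have density one. Then the numbers $|\cC_r|^{-1}\sum_{x,y\in\cC_r}f(|x-y|^2)$ are nonnegative, and their lower limit is at least $\wh f(0)$.
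\end{lemma}

\begin{proof}
The quadratic form of $f$ is nonnegative on finite real measures. Apply it to the counting measure of $\cC_r$ minus Lebesgue measure on $B_{r+\sqrt r}$. This bounds the double sum below by
\[
 2|\cC_r|\bigl(\wh f(0)+o(1)\bigr)-\operatorname{vol}(B_{r+\sqrt r})\bigl(\wh f(0)+o(1)\bigr).\qedhere
\]
\end{proof}

For each $\alpha>0$ we shall construct a real radial Schwartz function $f_\alpha$ such that
\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=3em]
\item $f_\alpha\le g_\alpha$ on $[2,\infty)\setminus J$, with equality only at $6,8,10,\dots$;
\item $\wh f_\alpha\ge0$ everywhere;
\item $\wh f_\alpha(0)-f_\alpha(0)=\Theta(i\alpha)-1=\cE_{g_\alpha}(\Lambda)$.
\end{enumerate}

\section{The kernels and their radial functions}\label{sec:kernels}

Let $q=e^{\pi iz}$ and $\theta=\sum_{n\in\mathbb Z}q^{n^2}$, and let $\lambda=16q+\cdots$ be the modular lambda function. Write $\lambda^\flat=\lambda/(\lambda-1)$ and $F^*(z)=z^{-24}F(-1/z)$. Then
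\begin{equation}\label{eq:mod}
 \lambda(-1/z)=1-\lambda,\qquad \lambda(z+1)=\lambda^\flat,\qquad (\theta^{48})^*=\theta^{48},\qquad \theta(z+1)^4=(1-\lambda)\theta^4 .
\end{equation}
The coordinate $\zeta=\lambda(z)$ maps the ideal triangle with vertices $i\infty,0,1$ onto the upper half-plane, and these vertices to $0,1,\infty$. The sides $z=it$ and $z=1+it$ go to $(0,1)$ and $(-\infty,0)$.

A \emph{test function} is a holomorphic function $F$ on $\im z>0$, real on the imaginary axis, such that $R(\zeta):=F/\theta^{48}$ is $O(|\zeta|^{\varepsilon-1})$, $O(|1-\zeta|^{\varepsilon-1})$, and $O(|\zeta|^{13-\varepsilon})$ at the three vertices, for some $\varepsilon>0$. Since $\theta^{-48}=O(|\zeta|^{12})$ at $\infty$, the functions $q^u=e^{\pi iuz}$ with $u>-1$ are test functions. Passing to $F^*$ replaces $R(\zeta)$ by $R(1-\zeta)$.

\begin{definition}\label{def:kernel}
Let $a,b\ge0$ be integers. A \emph{kernel of type $(a,b)$} is a holomorphic function $\Psi$ on $\CC\setminus[0,1]$, real on the real axis, with the following properties.
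\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item At $0$, $1$, and $\infty$ it is $O(|\zeta|^{-a-1}\log\frac1{|\zeta|})$, $O(|1-\zeta|^{-b-1}\log\frac1{|1-\zeta|})$, and $O(|\zeta|^{-14})$, respectively.
\item It extends continuously from the upper half-plane to $(0,1)$, and there
\begin{equation}\label{eq:bc}
 \re\Psi+\sigma_0+\sigma_1=0,\qquad \sigma_0(\lambda):=\frac{\Psi(\lambda^\flat)}{(1-\lambda)^{14}},\qquad \sigma_1(\lambda):=\frac{\Psi(1/\lambda)}{\lambda^{14}}.
\end{equation}
\end{enumerate}
An \emph{$\alpha$-kernel} is defined in the same way except at $\lambda_0=\lambda(i\alpha)$, where instead $\Psi(\zeta)-\frac{i\theta(i\alpha)^{48}}{\pi(\zeta-\lambda_0)}$ extends continuously from above. In either case $\Psi$ is \emph{positive} if $\Psi>0$ on $\R\setminus[0,1]$.
\end{definition}

The type is only a growth bound, so $a$ and $b$ may be increased. The reflection $\Psi^*(\zeta)=\Psi(1-\zeta)$ exchanges $a$ and $b$. It takes kernels to kernels, and $\alpha$-kernels to positive multiples of $(1/\alpha)$-kernels. For a test function $F$ put
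\begin{equation}\label{eq:pair}
 \langle\Psi,F\rangle:=\re\int_\xi^{\xi+i\infty}\Psi R\,d\zeta+\int_\xi^1\sigma_0R\,d\lambda-\int_0^\xi\sigma_1R\,d\lambda,
\end{equation}
where $0<\xi<1$, and $\xi<\lambda_0$ for an $\alpha$-kernel. By Cauchy's theorem and~\eqref{eq:bc}, the value does not depend on $\xi$. The \emph{radial functions} of $\Psi$ are
\[
 c(u):=\langle\Psi,q^u\rangle,\qquad c^*(u):=\langle\Psi^*,q^u\rangle .
\]
They are analytic for $u>-1$. For a named kernel such as $U$ we denote them by $U(u)$ and $U^*(u)$.

\begin{lemma}\label{lem:refl}
The functions $c$ and $c^*$ are Schwartz functions on $\R^{48}$, and
\begin{align*}
 \langle\Psi,F\rangle+\langle\Psi^*,F^*\rangle&=0, & c+\wh{c^*}&=0 &&\text{for a kernel},\\
 \langle\Psi,F\rangle+\langle\Psi^*,F^*\rangle&=F(i\alpha), & c+\wh{c^*}&=g_\alpha &&\text{for an $\alpha$-kernel}.
\end{align*}
\end{lemma}

\begin{proof}
The substitution $\zeta\mapsto1-\bar\zeta$ identifies $-\langle\Psi^*,F^*\rangle$ with the right side of~\eqref{eq:pair}, now with $\xi>\lambda_0$ for an $\alpha$-kernel. Moving $\xi$ across $\lambda_0$ produces the half-residue $F(i\alpha)$. Along the three paths, each Schwartz seminorm of $x\mapsto e^{\pi iz|x|^2}$ grows at most like a power of $|\log|\zeta(1-\zeta)||$. The integrals for $c$ and $c^*$ therefore converge in the Schwartz space. Finally, the Fourier transform of $q^u$ is $(q^u)^*$.
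\end{proof}

Put $\psi=-i\sigma_0(\lambda)\theta^{-48}\,d\lambda/dz$. If $\Psi$ is positive, then $\psi(it)>0$ for all $t>0$.

\begin{lemma}\label{lem:laplace}
Let $\Psi$ be a kernel or an $\alpha$-kernel of type $(a,b)$ with $a$ even, and let $F$ be a test function.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item If $F=O(|q|^{a+\varepsilon})$ at $i\infty$ and $F(z+1)=e^{\pi iu}F(z)$, then
\begin{equation}\label{eq:laplace}
 \langle\Psi,F\rangle=2\sin^2\frac{\pi u}2\int_0^\infty\psi(it)F(it)\,dt .
\end{equation}
In particular, $c(2n)=c'(2n)=0$ for $2n>a$.
\item If $F=\sum_{n\ge0}(a_n+b_n\pi iz)Q^n$, then $\langle\Psi,F\rangle=\sum_n\bigl(a_nc(2n)+b_nc'(2n)\bigr)$.
\item As $z\to i\infty$ with $|\re z|\le1$,
\[
 \psi(z)=2\sum_{0\le2n\le a}\Bigl(\frac{c'(2n)}{\pi}-iz\,c(2n)\Bigr)Q^{-n}+O(|z^2q|).
\]
In particular, if $a\ge2$ and $c(a)=c'(a)=0$, then $\Psi$ has type $(a-2,b)$.
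\end{enumerate}
\end{lemma}

\begin{proof}
If $F=O(|q|^{a+\varepsilon})$, we may fold the vertical path in~\eqref{eq:pair} onto $(-\infty,\xi)$. By~\eqref{eq:bc} and~\eqref{eq:mod},
\[
 \langle\Psi,F\rangle=\int_0^1\sigma_0R\,d\lambda-\int_{-\infty}^0\Psi\re R\,d\zeta=\int_0^\infty\psi(it)\bigl(F(it)-\re F(1+it)\bigr)dt .
\]
This proves (i), and shows that the terms with $2n>a$ contribute nothing in (ii).

For large $t$, the same two equations give $\psi(z+1)-2\psi(z)+\psi(z-1)=2\chi(z)$ at $z=it$. Here $\chi=-i\sigma_1(\lambda)\theta^{-48}d\lambda/dz$ is a convergent series $\sum_{m\ge1}\chi_mq^m$. One solution is
\[
 -\frac12\sum_{m\text{ odd}}\chi_mq^m+z^2\sum_{m\text{ even}}\chi_mq^m .
\]
Its difference from $\psi$ solves the homogeneous equation, so it continues to a half-plane as $A(z)+zB(z)$ with $A,B$ of period $1$. By the growth bound, $A$ and $B$ have poles of order at most $a/2$ in $Q$. Continuing~\eqref{eq:laplace} for $F=q^u$ analytically in $u$ identifies their coefficients.
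\end{proof}

\section{A maximum principle and positivity of the kernels}\label{sec:max}

The map $s=\log\frac{\zeta}{\zeta-1}$ takes $(\CC\cup\{\infty\})\setminus[0,1]$ onto the strip $|\im s|<\pi$. For real $s$, the boundary points $s\pm i\pi$ correspond to $\lambda=e^s/(1+e^s)$. The points $\lambda^\flat$ and $1/\lambda$ then correspond to $\log\lambda$ and $-\log(1-\lambda)$. A holomorphic function of linear growth in the strip, real on $\R$ and continuous up to the edges, equals on $\R$ the convolution of the real part of its boundary values with the probability density
\[
 K(s)=\frac1{2\pi\cosh(s/2)} .
\]
Let $w_0,w_1\ge0$ be continuous on $(0,1)$, each with at most one zero, and let $w_0+w_1<1$. For a function $H$ on $\R$ define
\[
 \cA H:=K*\Bigl(w_0(\lambda)H(\log\lambda)+w_1(\lambda)H\bigl(-\log(1-\lambda)\bigr)\Bigr),\qquad\lambda=\frac{e^s}{1+e^s}.
\]

\begin{lemma}[Maximum principle]\label{lem:max}
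Let $H\colon\R\to\R$ be continuous with $H\ge\cA H$. Suppose that $H(s)=A_\pm+B_\pm|s|+o(e^{-|s|/2})$ as $s\to\pm\infty$, where $B_\pm\ge0$. Then $H\equiv0$ or $\inf H>0$.
\end{lemma}

\begin{proof}
Suppose that $H\not\equiv0$ and $m=\inf H\le0$. Then $H-m\ge\cA(H-m)+|m|(1-\cA1)$. The right side is the convolution of $K$ with a nonzero nonnegative continuous function, so it is at least $\varepsilon e^{-|s|/2}$ for some $\varepsilon>0$. Thus the infimum is not attained. It is not a limit at $\pm\infty$ either, since there we would have $H-m=o(e^{-|s|/2})$.
\end{proof}

Let $a,b\ge0$ be even with $a+b=12$. For a kernel of type $(a,b)$, the function
\begin{equation}\label{eq:H}
 H=\zeta^{a+1}(\zeta-1)^{b+1}\Psi
\end{equation}
is holomorphic and of linear growth in the strip, and
\begin{equation}\label{eq:sigmaH}
 \sigma_0=\lambda^{-a-1}H(\log\lambda),\qquad\sigma_1=(1-\lambda)^{-b-1}H\bigl(-\log(1-\lambda)\bigr).
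\end{equation}
Hence~\eqref{eq:bc} becomes $H=\cA H$ with $w_0=(1-\lambda)^{b+1}$ and $w_1=\lambda^{a+1}$. For an $\alpha$-kernel it becomes $H=\cA H-\kappa K(\cdot-s_0)$, where $s_0$ corresponds to $\lambda_0$ and $\kappa>0$. By Lemma~\ref{lem:laplace}(iii), $H=A_-+B_-|s|+O(s^2e^{-|s|})$ at $-\infty$. Here $B_-$ is a positive multiple of $c(a)$, and if $B_-=0$, then $A_-$ is a positive multiple of $c'(a)$. The same holds at $+\infty$ with $c^*$ and $b$.

\begin{proposition}\label{prop:UV}
Let $a,b\ge0$ be even with $a+b=12$. The kernels of type $(a,b)$ have a basis of positive kernels $U_a$ and $V_a=U_b^*$ such that
\[
 U_a(a)>0,\qquad V_a(a)=0,\qquad V_a'(a)=1 .
\]
There is also an $\alpha$-kernel $G_a$ of type $(a,b)$ with $G_a(a)=G_a^*(b)=0$, $G_a'(a)<0$, and $(G_a^*)'(b)<0$.
\end{proposition}

\begin{proof}
We have $1-\cA1\ge\varepsilon e^{-|s|/2}$ and $\sum_{n\ge0}\cA^n(1-\cA1)\le1$. So $\sum_{n\ge0}\cA^n\varphi$ converges to a bounded function whenever $\varphi$ is continuous and $O(e^{-|s|/2})$. For $H_0(s)=\max(-s,0)$, the difference $w_0H_0(\log\lambda)-H_0$ is $O((1+|s|)e^{-|s|})$, and $K*H_0-H_0=O(e^{-|s|/2})$ because $K$ is even. Therefore
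\[
 H_0+\sum_{n\ge0}\cA^n(\cA H_0-H_0)\qquad\text{and}\qquad-\kappa\sum_{n\ge0}\cA^nK(\cdot-s_0)
\]
solve the two equations on $\R$.

Each solution is a Poisson integral with the same data on both edges. It thus extends holomorphically to the strip, with linear growth on smaller strips. The data are then holomorphic and of linear growth for $|\im s|<1$, apart from the point mass in the second case. By Schwarz reflection the solution extends across the edges with linear growth, apart from the simple poles of $K(s-s_0)$. Now~\eqref{eq:H} defines a kernel $U_a$ and an $\alpha$-kernel $G_a$.

For $U_a$ we have $B_->0=B_+$, and for $G_a$ we have $B_\pm=0$. Lemma~\ref{lem:max}, applied to the first solution and to the negative of the second, gives the stated signs. We scale $U_a$ so that $(U_a^*)'(b)=1$. Finally, a kernel with $c(a)=c^*(b)=0$ vanishes, by Lemma~\ref{lem:max} for $\pm H$.
\end{proof}

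Since $|K'|\le K/2$, the functions~\eqref{eq:H} of $U_a$ and $V_a$ satisfy
\begin{equation}\label{eq:harnack}
 |H'|\le H/2\quad\text{on }\R .
\end{equation}

\begin{theorem}[Positive Gaussian kernels]\label{thm:D}
For each $\alpha>0$ and each even $a$ with $0\le a\le10$, there is exactly one $\alpha$-kernel $D_a$ of type $(a,10-a)$, and it is positive. For $a\ge2$ there are $\beta_a,\beta_a'>0$ such that
\begin{equation}\label{eq:newton}
 D_a=D_{a-2}+\beta_aU_a-\beta_a'V_a .
\end{equation}
\end{theorem}

\begin{proof}
Put $\beta_a=-(G_a^*)'(12-a)$ and $\beta_a'=-G_a'(a)$. By Lemma~\ref{lem:laplace}(iii), $D_a:=G_a+\beta_aU_a$ has type $(a,10-a)$, and $G_a+\beta'_aV_a$ has type $(a-2,12-a)$. A kernel of type $(a,10-a)$ is a combination of $U_a$ and $V_a$ for which $c^*$ has a double zero at $12-a$, so it vanishes. This gives uniqueness and~\eqref{eq:newton}. The two expressions $D_a=G_a+\beta_aU_a=G_{a+2}+\beta'_{a+2}V_{a+2}$ show that
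\begin{equation}\label{eq:ends}
 D_a(a)>0,\qquad D_a^*(10-a)>0 .
\end{equation}

Now let $\Psi=D_a$ and put $H=\zeta^{a+1}(\zeta-1)^{11-a}(\zeta-\lambda_0)^2\,\Psi$. The square removes the pole, and $H$ is still holomorphic at $\zeta=\infty$. Equation~\eqref{eq:bc} becomes $H=\cA H$ with
\[
 w_0=(1-\lambda)^{11-a}\Bigl(\frac{\lambda-\lambda_0}{\lambda+\lambda_0-\lambda\lambda_0}\Bigr)^2,\qquad
 w_1=\lambda^{a+1}\Bigl(\frac{\lambda-\lambda_0}{1-\lambda\lambda_0}\Bigr)^2 .
\]
Both fractions have absolute value less than $1$, so $w_0+w_1<1$. By~\eqref{eq:ends} we have $B_\pm>0$, and Lemma~\ref{lem:max} gives $H>0$.
\end{proof}

\begin{remark}
Sections~\ref{sec:kernels} and~\ref{sec:max} work in any dimension $d$ divisible by $8$, with $d/4$ in the role of $12$. For $d=8$ the kernel $D_0$ has type $(0,0)$, so $g_\alpha-D_0(u)$ is a sharp auxiliary function for $E_8$. This gives the energy bound of~\cite{CKMRV} for $E_8$ without any computation.
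\end{remark}

\section{Signs at short distances}\label{sec:short}

Formula~\eqref{eq:laplace} gives the sign of $c(u)$ only for $u>a$. To go further we replace $q^u$ by
\[
 e_u:=16^{-u}\lambda^u(1-\lambda)^{6-u/2}\,\theta^{48},\qquad \wt c(u):=\langle\Psi,e_u\rangle,\qquad -1<u<14 .
\]
Like $q^u$, this function satisfies $e_u(z+1)=e^{\pi iu}e_u(z)$. It plays a role similar to that of the conformal blocks in~\cite{HMR}.

\subsection{Derivatives of odd order}

Let $\Psi$ be a kernel of type $(a,b)$ with $\ell:=a+b-12\ge0$. Put $\omega=\zeta^{a+1/2}(1-\zeta)^{b+1/2}$ and
\[
 \Phi_{\mu,\nu}(\zeta):=\zeta^{-\mu}(1-\zeta)^{-\nu}\int_0^\zeta y^{\mu-1}(1-y)^{\nu-1}dy=\sum_{j\ge0}\frac{(\mu+\nu)_j}{(\mu)_{j+1}}\,\zeta^j ,
\]
where $(x)_j=x(x+1)\cdots(x+j-1)$ and the series converges for $|\zeta|<1$.

\begin{lemma}\label{lem:beta}
Let $u,v>-1$ and $u+v<13$, and suppose that $\mu=a+\frac12-u$ and $\nu=b+\frac12-v$ are positive. Then
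\begin{multline*}
 \frac{\Gamma(\mu)\Gamma(\nu)}{\Gamma(\mu+\nu)}\bigl\langle\Psi,\lambda^u(1-\lambda)^v\theta^{48}\bigr\rangle
 =\int_0^1\omega\sigma_0\,\Phi_{\mu,\nu}(\lambda)\,d\lambda-\int_0^1\omega\sigma_1\,\Phi_{\nu,\mu}(1-\lambda)\,d\lambda\\
 +\sum_{j=1}^{\ell}\kappa_j\frac{(\mu-1)\cdots(\mu-j+1)}{(\mu+\nu-1)\cdots(\mu+\nu-j)},
\end{multline*}
where the constants $\kappa_j$ do not depend on $u$ and $v$.
\end{lemma}

\begin{proof}
Let $R=\zeta^u(1-\zeta)^v$, $R_0=\omega\Phi_{\mu,\nu}(\zeta)$, and $R_1=\omega\Phi_{\nu,\mu}(1-\zeta)$. Then $R_0+R_1=\frac{\Gamma(\mu)\Gamma(\nu)}{\Gamma(\mu+\nu)}R$. Moreover, $R_0$ is purely imaginary on $(-\infty,0)$ and $R_1$ is purely imaginary on $(1,\infty)$. Truncate the vertical path in~\eqref{eq:pair}, and fold it to the left for $R_0$ and to the right for $R_1$. By~\eqref{eq:bc} we obtain the two stated integrals and $-\re\int\Psi R_0\,d\zeta+o(1)$, the last integral being over a large upper semicircle.

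Denote the $j$th fraction in the statement by $t_j$. The equation $\zeta(1-\zeta)\Phi'+(\mu-(\mu+\nu)\zeta)\Phi=1$ for $\Phi_{\mu,\nu}$ gives $R_0=-\omega\sum_{j=1}^\ell t_j\zeta^{-j}+o(|\zeta|^{13})$ at infinity. There $\omega\Psi$ is $i$ times a real Laurent series. Hence $\re\int\omega\Psi\zeta^{-j}d\zeta$ over the semicircle is a constant $\kappa_j$.
\end{proof}

\begin{proposition}\label{prop:odd}
Let $\Psi$ be a positive kernel of type $(a,b)$ with $a\le13$ and $\ell=a+b-12\ge0$. On the interval $\max(-1,11-2b)<u<a+\frac12$, the function
\[
 S(u):=16^u\,\frac{\Gamma(a+\frac12-u)\,\Gamma(b-\frac{11}2+\frac u2)}{\Gamma(7-\frac u2)}\;\wt c(u)
\]
satisfies $S^{(n)}>0$ for every odd $n\ge\ell$.
\end{proposition}

\begin{proof}
Take $v=6-u/2$ in Lemma~\ref{lem:beta}, so that $\mu+\nu=\ell+7-u/2$, and multiply by $(7-u/2)_\ell$. The left side becomes $S$, and the last sum becomes a polynomial in $u$ of degree less than $\ell$. The integrals converge locally uniformly for complex $u$, so we may differentiate inside them.

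In the first integral, the coefficient of $\omega\sigma_0\lambda^j$ is a positive multiple of
\[
 \frac1{(\mu)_{j+1}}\prod_{i=0}^{\ell+j-1}(\mu+\delta+2i),\qquad\delta=\tfrac{27}2-a>0 .
\]
We have $(\mu)_k(\mu+\delta+2i)=(\mu)_{k+1}+(\delta+2i-k)(\mu)_k$, and $\delta+2i-k>0$ for $k\le i$. By induction the product is a nonnegative combination of the $(\mu)_k$ with $k\le\ell+j$. Each quotient $(\mu)_k/(\mu)_{j+1}$ is a polynomial of degree less than $\ell$ or a product of factors $1/(\mu+i)$. In both cases its $n$th derivative in $u$ is nonnegative.

In the second integral,
\[
 \Phi_{\nu,\mu}(1-\lambda)=\int_\lambda^1\Bigl(\frac y\lambda\Bigr)^\mu\Bigl(\frac{1-y}{1-\lambda}\Bigr)^\nu\frac{dy}{y(1-y)}
\]
is a mixture of strictly decreasing exponentials in $u$, and $(7-u/2)_\ell$ is a product of positive decreasing linear functions. So all odd derivatives of their product are negative.
\end{proof}

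For $U_a$ and $V_a$ the function $S$ is therefore strictly increasing. Since $\wt V_a(a)=0$, we get
\begin{equation}\label{eq:Vneg}
 \wt V_a\le0\ \text{ on }[0,a]\quad(a=2,4),\qquad V_8(6)=\wt V_8(6)<0,\qquad V_{10}(8)=\wt V_{10}(8)<0 ,
\end{equation}
where the equalities come from Lemma~\ref{lem:laplace}(ii).

\begin{lemma}\label{lem:Upos}
For $a=2,4$ we have $\wt U_a>0$ on $[0,a]$.
\end{lemma}

\begin{proof}
It suffices to treat $u=0$. Put $b=12-a$, $I_0=\int_0^1\omega\sigma_0(1-\lambda)^{-1}d\lambda$, and $I_1=\int_0^1\omega\sigma_1\,d\lambda$. By Lemma~\ref{lem:refl}, $\langle U_a,e_b^*\rangle=-\wt V_b(b)=0$. For $e_b^*$ the parameters in Lemma~\ref{lem:beta} are $(\mu,\nu)=(\frac{a+1}2,\frac12)$. The series gives $\Phi_{\mu,\nu}(\lambda)\le\frac{2}{(a+1)(1-\lambda)}$ and $\Phi_{\nu,\mu}\ge2$. Hence $I_0\ge(a+1)I_1$.

For $e_0$ we have $(\mu,\nu)=(a+\frac12,\frac{13}2-a)$, and the first integral of Lemma~\ref{lem:beta} is at least $I_0/\mu$. By~\eqref{eq:sigmaH} and~\eqref{eq:harnack}, $\omega\sigma_1\lambda^{-\mu}$ increases with $\lambda$, whereas $\Phi_{\nu,\mu}(1-\lambda)$ decreases. Chebyshev's integral inequality bounds the second integral by
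\[
 I_1(\mu+1)\int_0^1\lambda^\mu\Phi_{\nu,\mu}(1-\lambda)\,d\lambda
 =I_1\frac{\mu+1}{\nu-1}\int_0^1y^{\mu-1}\bigl(1-(1-y)^{\nu-1}\bigr)dy\le\frac{I_1}{\mu}\cdot\frac{2a+3}{11-2a}.
\]
The last fraction is less than $a+1$ for $a=2,4$.
\end{proof}

\subsection{Comparison with Gaussians}

Put
\[
 T:=\frac{\lambda^2}{256(1-\lambda)}=QP,\qquad P=\prod_{n\ge1}(1+Q^n)^{24},\qquad p:=4-\frac u2 .
\]
Then $e_{u+2}=Te_u$, and the product formulas for the theta functions give
\[
 m_u:=q^u/e_u=P^p\,m_8,\qquad m_8=\prod_{n\ge1}(1-Q^{2n})^{-48}.
\]
Since $P=1+24T-276T^2+\cdots$, we have $m_u=1+24pT+(288p^2-564p+48)T^2+\cdots$.

\begin{lemma}\label{lem:m}
The following hold on the imaginary axis.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item $m_u\ge1+24pT$ for $0\le u\le4$.
\item $1/m_u\ge1-24pQ$ for $2\le u\le4$.
\item $m_u\le(1+24T)^{6-u/2}$ for $4\le u\le8$.
\item For $2<u\le8$, the function $q^u-\sum_jn_je_{u+2j}$ is nonnegative and $O(|q|^{10+\varepsilon})$. Here $n_0=1$, $n_1=24p$, and the other nonzero coefficients satisfy
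\[
\begin{array}{ll}
 n_2=-228-30(u-6)+72(u-6)^2, & 6<u\le8,\\
 n_2=-228+6(6-u)+72(6-u)^2,\quad n_3=-9504(6-u), & 4<u\le6,\\
 |n_2|\le948,\quad |n_3|\le6\cdot64^3,\quad n_4=-6\cdot64^4, & 2<u\le4 .
\end{array}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\log P=-24\sum_{n\text{ odd}}\log(1-Q^n)\ge24Q$. For $p\ge2$ this gives $P^{p-1}-P^{-1}\ge p\log P\ge24pQ$. Multiply by $P$ and use $m_8\ge1$.

(ii) We may assume $Q<1/(24p)\le1/48$. Then
\[
 \log m_u\le24p(Q+Q^2)+49Q^2\le24pQ+\tfrac12(24pQ)^2\le-\log(1-24pQ).
\]

For the rest, recall that the Hauptmodul $T$ of $\Gamma_0(2)$ has an inverse $Q(T)$ which is holomorphic on $\CC\setminus(-\infty,-1/64]$ and preserves the upper half-plane, with $Q(-1/64)=-e^{-\pi}$. By the Nevanlinna representation, $Q/T$ is a positive mixture of the functions $1/(1+yT)$, $0\le y\le64$. So $P=T/Q$ also preserves the upper half-plane, and
\[
 P=1+T\int_{[0,64]}\frac{d\tau(y)}{1+yT},\qquad\tau\ge0,\quad\int d\tau=24,\quad\int y\,d\tau=276 .
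\]
Together with Jensen's inequality, this yields
\begin{equation}\label{eq:P}
 1+24T-276T^2+\frac{3174\,T^3}{1+11.5\,T}=1+\frac{24T}{1+11.5\,T}\le P\le1+24T .
\end{equation}

(iii) Use~\eqref{eq:P}, $m_u=P^{6-u/2}m_{12}$, and $m_{12}=\prod_{n\ge1}\bigl(\frac{1-Q^{2n-1}}{1-Q^{2n}}\bigr)^{48}\le1$.

(iv) By~\eqref{eq:P}, $m_6\ge P(1+48Q^2)=P+48T^2/P\ge1+24T-228T^2$. If $M\ge\max(1,\,1+24T-\kappa T^2)$ with $\kappa\ge0$, and $0\le y\le1$, then the bound $(1+x)^y\ge1+yx-\frac12y(1-y)x^2$ for $x\ge0$ gives
\[
 M^y\ge1+24yT-\bigl(\kappa y+288y(1-y)\bigr)T^2 .
\]
For $6<u\le8$, apply this to $m_u\ge m_6^{\,p}$. For $4<u\le6$, write $m_u=m_6P^y$ with $y=3-u/2$, and apply it to $P^y$ with $\kappa=276$. As $m_6-1$ and $P^y-1$ are nonnegative, their product is at least $576yT^2-(228\cdot24+24\cdot564)yT^3$. Adding $m_6+P^y-1$ gives the stated polynomial, which agrees with $m_u$ through $T^2$.

For $2<u\le4$, let $n_2,n_3$ be the Taylor coefficients of $m_u$. In the submultiplicative norm $\|\sum a_jT^j\|=\sum|a_j|64^{-j}$, the integral representations give $\|Q\|=e^{-\pi}$ and $\|P-1\|=1-e^\pi/64<0.64$. Hence $\|m_8\|<1.1$ and
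\[
 \|P^p\|\le1+3(0.64)+3(0.64)^2+(0.64)^3/0.36<5 ,
\]
so $\|m_u\|<6$. If $64T\le1$, the Taylor remainder after $T^3$ is at least $-6(64T)^4$. If $64T\ge1$, then $\sum_jn_jT^j\le0$.
\end{proof}

\begin{proposition}\label{prop:D4}
The functions $U_4(u)$ and $D_4(u)$ are strictly positive for all $u>0$ other than $6,8,10,\dots$.
\end{proposition}

\begin{proof}
For $u>4$ this is~\eqref{eq:laplace}. The same formula gives $\wt D_a(u)\ge0$ for $u>a$. By~\eqref{eq:newton}, \eqref{eq:Vneg}, and Lemma~\ref{lem:Upos}, we obtain first $\wt D_2\ge0$ and then $\wt D_4>0$ on $(0,4]$. Let $c$ be $U_4$ or $D_4$. By Lemma~\ref{lem:m}(i) and~\eqref{eq:laplace}, we have $c(u)\ge\wt c(u)>0$ for $2<u\le4$, and $c(u)\ge\wt c(u)+24p\,\wt c(u+2)>0$ for $0<u\le2$.
\end{proof}

\section{The kernels for the forbidden interval}\label{sec:gap}

\subsection{Construction and exact values}

\begin{proposition}\label{prop:X}
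There are positive kernels $X_1$ of type $(8,6)$ and $X_2$ of type $(10,4)$ whose radial functions vanish at $6,8,10,\dots$ and take the values
\[
\begin{array}{c|ccccc}
 c & c'(6) & c'(8) & c'(10) & c(4) & c(2)/c(4)\\ \hline
 4281\,X_1 & -4281 & 7 & 0 & 2522520 & 172\\
 755028\,X_2 & 755028 & -3406 & 15 & -232792560 & 142
\end{array}
\]
Moreover, $X_1$ is a combination of $U_6$ and $V_8$ with positive coefficients.
\end{proposition}

\begin{proof}
Consider any kernel of type $(10,6)$ with $c(6)=c(8)=c(10)=c^*(6)=0$. Put $c_\pm=c\pm\wh c=c\mp c^*$, $v_n^\pm=c_\pm(2n)$, and $d_n^\pm=c_\pm'(2n)$. For $n\ge4$ we have $d_n^\pm=c'(2n)=:d_n$. By Lemmas~\ref{lem:refl} and~\ref{lem:laplace}(ii), a test function $F=\sum(a_n+b_n\pi iz)Q^n$ with $F^*=\mp F$ gives the relation
\begin{equation}\label{eq:rel}
 \sum_n(a_nv_n^\pm+b_nd_n^\pm)=0 .
\end{equation}

Let $M_k$ denote the modular forms of weight $k$ for $\mathrm{SL}_2(\mathbb Z)$. Taking $F\in M_{24}$ gives $v_0^-=v_1^-=v_2^-=0$. Next, the values of $256T$ at $z$, $-1/z$, and $-1/(z+1)$ have sum $-3$ and product $-1$. By Newton's identities, both
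\begin{equation}\label{eq:trace}
 \varphi=\Delta^2(1+256T)\quad\text{and}\quad\varphi=\Delta^2T(1+256T)(7+512T)=7Q^3+2136Q^4+132668Q^5+\cdots
\end{equation}
satisfy $\varphi(z)+\varphi^*(z)+\varphi^*(z+1)=0$, where $\Delta$ is the discriminant form. So $F=\varphi\log\lambda+\varphi^*\log(1-\lambda)$ satisfies $F^*=F$ and $F(z+1)=F+\pi i\varphi$. The second choice of $\varphi$ gives
\begin{equation}\label{eq:minus}
 7d_3^-+2136d_4+132668d_5=0 .
\end{equation}

For $\phi=\sum\phi_nQ^n$ in $M_{22}$, $M_{24}$, and $M_{26}$, respectively, the functions $i(z\phi''+23\phi')$, $z\phi'+12\phi$, and $iz\phi$ satisfy $F^*=-F$. They give
\[
 \sum_nn\phi_n(2nd_n^++23v_n^+)=0,\qquad\sum_n\phi_n(nd_n^++6v_n^+)=0,\qquad\sum_n\phi_nd_n^+=0 .
\]
We use the following five forms, all but the second of which are cusp forms.
\[
\begin{array}{c|rrrrr}
 \text{weight}&\phi_1&\phi_2&\phi_3&\phi_4&\phi_5\\ \hline
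 22&1&-288&-128844&-2014208&21640950\\
 22&0&27&134656&56615355&6138243072\\
 24&1&0&195660&12080128&44656110\\
 24&0&1&-48&1080&-15040\\
 26&1&-48&-195804&-33552128&-741989850
\end{array}
\]
The first four express $v_1^+,v_2^+,d_1^+,d_2^+$ linearly through $d_3^+,d_4,d_5$. With the fifth we obtain
\begin{equation}\label{eq:plus}
 d_3^+=-918d_4-158112d_5,\quad v_2^+=720720(d_4+184d_5),\quad v_1^+=720720(172d_4+32940d_5).
\end{equation}

Choose $\kappa$ so that $V_8+\kappa U_6$ vanishes at $u=6$. By~\eqref{eq:Vneg}, $\kappa>0$. This kernel has $d_4=1$ and $d_5=0$, and~\eqref{eq:minus} and~\eqref{eq:plus} show that a positive multiple of it has the values listed for $X_1$.

Choose $\kappa',\kappa''$ so that $V_{10}+\kappa'U_8+\kappa''V_8$ vanishes at $8$ and $6$. By~\eqref{eq:Vneg} this is possible, and $\kappa'>0$. Here $d_5=1$ and $d_3^+=d_3^-$, which gives the values for $X_2$. Finally, $\kappa''U_4(4)=c^*(4)=-c(4)>0$, so $\kappa''>0$.
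\end{proof}

The next statement is needed only for $J=(8,10)$.

\begin{proposition}\label{prop:GV}
We have $X_2^*(u)\ge0$ for all $u\ge0$.
\end{proposition}

\begin{proof}
By~\cite[Theorem~4]{GV}, there is a nonzero real radial Schwartz function $f$ on $\R^{48}$ with $\wh f\ge0$, with $f\le0$ for $u>10$, and with $f=\wh f=0$ at $u=6,8,10,\dots$. Choose $\kappa$ so that $k=f+\kappa X_2$ has $k'(10)=0$. It suffices to prove $k=0$, for then $\kappa>0$ and $X_2^*=\wh f/\kappa$.

The relations~\eqref{eq:rel} used above have coefficients of polynomial growth and hold for $c(u)=e^{\pi iuz}$. These Gaussians span a dense subspace of the radial Schwartz functions (see~\cite{CKMRV}), so the relations hold for $k$. Using both forms in~\eqref{eq:trace}, we find that $k$ and $\wh k$ have double zeros at $4,6,8,\dots$.

For $\phi\in M_{12}$ put $k_\phi(u)=\sum_n\phi_nk(u+2n)$. The theta series of $E_8^3$ and of the Leech lattice span $M_{12}$. Poisson summation in $24$ of the variables thus shows that $k_\phi$ is a Schwartz function on $\R^{24}$ with Fourier transform $(\wh k)_\phi$. Both have double zeros at $4,6,8,\dots$, and by~\cite[Theorem~1.7]{CKMRV} this forces $k_\phi=0$.

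Fix $u\ge0$. On the ring of power series with polynomially bounded coefficients, the functional $\sum a_nQ^n\mapsto\sum a_nk(u+2n)$ therefore annihilates the ideal generated by $M_{12}$. By H\"ormander's theorem~\cite{H}, finitely many elements generate this ring if the sum of their moduli is bounded away from zero on the unit disc. This is true of $E_4^3$ and $\Delta$, where $E_4$ is the Eisenstein series: it holds on the fundamental domain, where all automorphy factors have modulus at least $1$. Hence $k(u)=0$.
\end{proof}

\subsection{Inequalities on the interval $[2,8]$}

Put
\[
 \gamma(u):=\gamma_0\,\frac{(u-6)(8-u)(10-u)(12-u)\,\Gamma(7-\frac u2)}{16^u\,\Gamma(\frac{27}2-u)\,\Gamma(\frac12+\frac u2)},\qquad Z(u):=\frac{10-u}4\,\gamma(u),
\]
where $\gamma_0>0$ is chosen so that $\gamma'(6)=1$. On $[2,8)$ both functions have the sign of $u-6$. We have
\begin{equation}\label{eq:ratio}
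 r(u):=\frac{\gamma(u+2)}{\gamma(u)}=\frac1{64}\cdot\frac{4-u}{1+u}\Bigl(1-\frac1{4(12-u)^2}\Bigr).
\end{equation}
In particular $\gamma(4)=1/r'(4)$, $\gamma(2)=\gamma(4)/r(2)$, $\gamma'(8)=r(6)$, and $\gamma'(10)=r(6)r(8)$.

\begin{proposition}\label{prop:ineq}
On $[2,8]$ we have $X_1\ge-Z$, $X_2\ge Z$, and $V_6\le Z$.
\end{proposition}

\begin{proof}
For each of the three kernels put $W=\wt c/\gamma$. Square brackets denote divided differences. Regard the kernel as being of type $(13,6)$ and apply Proposition~\ref{prop:odd}. Then $S^{(7)}>0$, and $S$ vanishes at $6,8,10,12$. Since $W(u)$ is a negative multiple of $S[6,8,10,12,u]$,
\begin{equation}\label{eq:W3}
 W'''<0\quad\text{on }[2,12].
\end{equation}
Also $W(12)=0$, since $\wt c$ has a double zero at $12$.

\emph{The kernels $X_1$ and $X_2$.} Lemma~\ref{lem:laplace}(ii), applied to $e_u$ and $\partial e_u/\partial u$, gives
\[
 \wt c(2)=c(2)-72c(4),\qquad\wt c(4)=c(4),\qquad\wt c\,'(6)=c'(6)-24c'(8)+228c'(10),
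\]
and $\wt c\,'=c'$ at $8$ and $10$. By Proposition~\ref{prop:X}, the values of $W$ to four decimals are
\[
\begin{array}{c|rrrrrr}
 u&2&4&6&8&10&12\\ \hline
 X_1&-1.9058&-1.8342&-1.0392&-0.3688&0&0\\
 X_2&0.6981&0.9597&1.1128&1.0176&0.6555&0
\end{array}
\]
In both rows $W[4,6,8]<0$. By~\eqref{eq:W3}, second divided differences decrease in each argument. Hence
\begin{equation}\label{eq:slopes}
\begin{aligned}
 W[6,8]&\le W[6,v] &&(4\le v\le8),\\
 W[8,10]&\le W[8,v]\le W[6,8] &&(6\le v\le10),\\
 W[10,12]&\le W[10,v]\le W[8,10] &&(8\le v\le12).
\end{aligned}
\end{equation}
The slopes in the last two lines have modulus at most $0.34$. They give $|W|\le0.66$ on $[10,12]$. On $[6,12]$ they give $|W|\le1.05$ for $X_1$ and $|W|\le1.4$ for $X_2$.

By Lemma~\ref{lem:m}(iv) and~\eqref{eq:laplace}, we have $c\ge\gamma Y$ on $(2,8]$, where
\[
 Y(u):=\sum_jk_j(u)W(u+2j),\qquad k_j(u):=n_j\prod_{0\le i<j}r(u+2i).
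\]
Note that $Y(6)=c'(6)$, which is $-1$ for $X_1$ and $1$ for $X_2$.

Let $4<u\le8$ and $u\ne6$. It suffices to show that $Y[6,u]\ge\frac14$ for $X_1$ and $Y[6,u]\ge-\frac14$ for $X_2$. By~\eqref{eq:ratio},
\[
 k_1=-\frac3{16}\Bigl(13-u-\frac{45}{u+1}\Bigr)\Bigl(1-\frac1{4(12-u)^2}\Bigr),
\]
so $|k_1|\le0.11$ and $|k_1[6,u]|\le0.055$. The function $64^2r(u)r(u+2)$ lies in $[0,\frac14]$ and has derivative of modulus at most $0.07$. Since $|n_2|\le232$ and $|n_2[6,u]|\le150$, both $|k_2|$ and $|k_2[6,u]|$ are at most $0.015$. The term $k_3$ occurs only for $u<6$, and $|k_3|\le0.003(6-u)$. The product rule and~\eqref{eq:slopes} now give
\[
 Y[6,u]\ge W[6,8]-0.125\cdot0.34-0.055\,|W(8)|-0.015\,|W(10)|-0.002 .
\]
The right side exceeds $0.26$ for $X_1$ and $-0.16$ for $X_2$.

Let $2<u\le4$, and put $y=4-u$ and $\vartheta=y(2-y)\le1$. Here we need $Y\le-\frac32-\frac y4$ for $X_1$ and $Y\le\frac32+\frac y4$ for $X_2$. By~\eqref{eq:ratio},
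\[
 0.149y\le k_1\le0.375y,\qquad|k_2|\le0.016\vartheta,\qquad|k_3|\le0.115\vartheta,\qquad|k_4|\le0.063\vartheta .
\]
By~\eqref{eq:W3}, $W(u)$ is at most the value of its quadratic interpolant at $2,4,6$. By~\eqref{eq:slopes}, $W(u+2)\le W(6)-yW[6,8]$. For $X_1$ and $X_2$, respectively, we obtain
\begin{align*}
 Y&\le(-1.834-0.035y-0.09\vartheta)-0.154y+0.21\vartheta\le-1.71-0.18y,\\
 Y&\le(0.96-0.13y+0.014\vartheta)+0.454y+0.28\vartheta\le1.26+0.33y .
\end{align*}
Both bounds suffice because $y\le2$.

\emph{The kernel $V_6$.} Here $W(6)=1$ and $W(8)=W(10)=0$. Interpolating at these three points and using~\eqref{eq:W3}, we get
\begin{equation}\label{eq:Vt}
 \wt V_6(u)\le\frac{(8-u)(10-u)}8\,\gamma(u)=Z(u)-(10-u)\,\frac{(u-6)\gamma(u)}8,\qquad2\le u\le10 .
\end{equation}
Let $4<u\le8$ and put $n=5-u/2\in[1,3)$. By Lemma~\ref{lem:m}(iii), $m_u-1\le12(12-u)T(1+24T)^n$. So~\eqref{eq:laplace} gives
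\[
 V_6(u)-\wt V_6(u)\le12(12-u)\,\wt V_6(u+2)\;\mathbb E(1+24T)^n ,
\]
where $\mathbb E$ is the mean with respect to $\sigma_0\lambda^{u+2}(1-\lambda)^n\,d\lambda$. By~\eqref{eq:sigmaH} and~\eqref{eq:harnack}, this weight is $\lambda^{u-9/2}(1-\lambda)^n$ times a decreasing function. The inequalities of Chebyshev and Jensen give
\[
 \mathbb E(1-\lambda)^{-n}\le\frac{\int_0^1\lambda^{u-9/2}\,d\lambda}{\int_0^1\lambda^{u-9/2}(1-\lambda)^n\,d\lambda}\le\Bigl(u-\frac52\Bigr)^n .
\]
Since $24T\le\frac3{32}(1-\lambda)^{-1}$, Minkowski's inequality gives $\mathbb E(1+24T)^n\le1.52^3<4$. Now~\eqref{eq:ratio} and~\eqref{eq:Vt} at $u+2$ yield
\[
 V_6(u)-\wt V_6(u)\le\frac34\cdot\frac{(12-u)(u-4)}{u+1}\,(8-u)\,\frac{(u-6)\gamma(u)}8 .
\]
As $(12-u)(u-4)\le2(u+1)$ and $\frac32(8-u)\le10-u$, inequality~\eqref{eq:Vt} gives $V_6\le Z$ on $(4,8]$.

Finally let $2<u\le4$. By Lemma~\ref{lem:m}(ii) and~\eqref{eq:laplace}, $V_6(u)\le\wt V_6(u)+24p\,V_6(u+2)$. We have just shown that $V_6(u+2)\le0$, and $\wt V_6(u)\le Z(u)$ by~\eqref{eq:Vt}. All three inequalities extend to $u=2$ by continuity.
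\end{proof}

\section{Sharp lower bounds for energy}\label{sec:proof}

\subsection{The auxiliary functions}

Fix $\alpha>0$ and write $\beta=\beta_6'$. By~\eqref{eq:newton} and Proposition~\ref{prop:X}, there are $\delta,\kappa>0$ for which
\begin{align*}
 C_1&:=D_6+\kappa V_8=D_4-\beta V_6+\delta X_1,\\
 C_2&:=C_1+(\beta+\delta)X_2=D_4+\beta(X_2-V_6)+\delta(X_1+X_2).
\end{align*}
These are positive $\alpha$-kernels of types $(8,4)$ and $(10,4)$. Let $C=C_1$ if $J=(6,8)$ and $C=C_2$ if $J=(8,10)$, and put
\[
 f_\alpha(u):=g_\alpha(u)-C(u).
\]
By Lemma~\ref{lem:refl}, $\wh f_\alpha=C^*$. All steps of the construction are measurable in $\alpha$.

\begin{proposition}\label{prop:f}
The function $f_\alpha$ satisfies \textup{(E1)--(E3)}, and
\begin{equation}\label{eq:f0}
 f_\alpha(0)\le\sum_{n\ge3}N_n\Bigl(\frac{\pi\alpha n}{12}-1\Bigr)e^{-2\pi\alpha n}+10^5e^{-4\pi\alpha}.
\end{equation}
\end{proposition}

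\begin{proof}
The second expressions for $C_1$ and $C_2$ show that $C$ vanishes at $6,8,10,\dots$. To the right of $J$, condition (E1) follows from~\eqref{eq:laplace}. By Proposition~\ref{prop:ineq}, $C_1\ge D_4$ on $[2,6]$ and $C_2\ge D_4$ on $[2,8]$. So Proposition~\ref{prop:D4} gives (E1) to the left of $J$.

By the uniqueness in Theorem~\ref{thm:D}, $D_6^*$ is a positive multiple of the kernel $D_4$ for the parameter $1/\alpha$. Also $V_8^*=U_4$. Thus (E2) follows from Proposition~\ref{prop:D4}, together with Proposition~\ref{prop:GV} in the case of $C_2$. The function $C^*$ has double zeros at $6,8,10,\dots$. Lemmas~\ref{lem:refl} and~\ref{lem:laplace}(ii) with $F=\Theta$ therefore give $C(0)+C^*(0)=\Theta(i\alpha)$, which is (E3).

Next take $F=\Theta+z\Theta'/24$, for which $F^*=-z\Theta'/24$. The same lemmas show that $f_\alpha(0)$ equals the sum in~\eqref{eq:f0} plus $L(C)$, where $L(c)=\frac1{12}\sum_nnN_nc'(2n)$. We have
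\[
 L(D_4)=0,\qquad L(V_6)=13104000,\qquad L(X_1)<8.2\cdot10^6,\qquad L(X_2)<9.2\cdot10^6 ,
\]
so $L(C)\le1.8\cdot10^7\delta$. Propositions~\ref{prop:X} and~\ref{prop:ineq} give $C(4)\ge280\,\delta$. Taking $F=\Delta^2$ gives $C(4)\le C(4)+C^*(4)=\Delta(i\alpha)^2\le e^{-4\pi\alpha}$. This proves~\eqref{eq:f0}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Bernstein's theorem, $h=\int g_\alpha\,d\eta(\alpha)$ for a positive measure $\eta$ on $[0,\infty)$. If $\eta$ has mass at $0$, both energies are infinite, so we assume that it has none.

\emph{Case} (b). By Lemma~\ref{lem:LP} and (E1)--(E3),
\begin{equation}\label{eq:final1}
 \cE_{g_\alpha}(\cC)\ge\cE_{g_\alpha}(\Lambda)+\cE_{g_\alpha-f_\alpha}(\cC)\ge\cE_{g_\alpha}(\Lambda).
\end{equation}
Integrating and applying Fatou's lemma proves the bound.

\emph{Case} (a). Put $\rho=s/2>24$, so that $d\eta=\pi^\rho\alpha^{\rho-1}d\alpha/\Gamma(\rho)$. Let $N(u)$ be the number of nonzero vectors of $\Lambda$ with squared length at most $u$. We have $\Theta=E_4^6-1440E_4^3\Delta+125280\Delta^2$ and $E_4(i)^3=1728\Delta(i)$, so $\Theta(i)<E_4(i)^6<10$. For $u\ge8$ and $t=24/(\pi u)<1$ it follows that
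\[
 N(u)\le e^{\pi tu}\,\Theta(it)=e^{24}t^{-24}\,\Theta(i/t)\le10^9(u/6)^{24}.
\]
The last bound also holds for $6\le u<8$. Hence $\cE_h(\Lambda)\le10^9\frac{\rho}{\rho-24}6^{-\rho}$. Integrating~\eqref{eq:f0}, we get
\[
 \int f_\alpha(0)\,d\eta\le\frac{\rho-24}{24}\,\cE_h(\Lambda)+10^5\cdot4^{-\rho}\le10^9\,\frac{\rho}{24}\,6^{-\rho}+10^5\cdot4^{-\rho}<2^{-\rho}.
\]
By (E2), $|f_\alpha|\le f_\alpha(0)$. So $f=\int f_\alpha\,d\eta$ is well defined and $f<h$ on $(0,2]$. By (E1), $f\le h$ on all of $(0,\infty)\setminus J$, with equality only at $6,8,10,\dots$. Fatou's lemma, applied to the nonnegative sums of Lemma~\ref{lem:LP}, gives
\begin{equation}\label{eq:final2}
 \cE_h(\cC)\ge\int\bigl(\wh f_\alpha(0)-f_\alpha(0)\bigr)d\eta+\cE_{h-f}(\cC)=\cE_h(\Lambda)+\cE_{h-f}(\cC)\ge\cE_h(\Lambda).
\end{equation}

\emph{Equality.} In a periodic configuration, every distance that occurs has positive frequency. If $0<\cE_h(\cC)=\cE_h(\Lambda)<\infty$, then~\eqref{eq:final1} or~\eqref{eq:final2} shows that all squared distances lie in $\{6,8,10,\dots\}$. We conclude as in~\cite{CE}. Translate $\cC$ so that it contains the origin. It then generates an even lattice, whose density is at most one. A periodic subset of density one must be the whole lattice. Thus $\cC$ is even and unimodular with no nonzero vector of squared length below $6$. \qed

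\begin{remark}
The separation hypothesis in (b) comes from Proposition~\ref{prop:ineq}, which does not extend to $u=0$. Indeed, the weight $24$ relation for $\phi=\Theta$ gives $X_1(0)=-2700\,X_1(4)<0$. We do not know whether part (b) holds without that hypothesis.
\end{remark}

\end{document}
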